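# Uniqueness of Continuous Traffic Congestion Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a network, a Wardrop equilibrium determines the traffic on each road but not the routes of the travellers. We show that in the continuous planar model the routes are determined as well. The cost per unit length at traffic intensity $i$ is $g_0(x)+g_1(x)i^\alpha$, with $\alpha>0$, Lipschitz coefficients, $g_1>0$, and $g_0$ positive or identically zero. The marginals of the transport plan have $L^{1+\alpha}$ densities, plus finitely many interior atoms if $\alpha<1$. If the plan is absolutely continuous with respect to the product of its marginals, the equilibrium is unique, up to reversing paths between atoms. Moreover, almost every traveller who does not go from one atom to another has exactly one geodesic. Without the absolute continuity assumption, uniqueness can fail even for bounded marginals.

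**Keywords:** traffic congestion, Wardrop equilibria, route flows, uniqueness of geodesics, fractional regularity.

**AMS subject classifications:** 49Q22, 49N60, 90B20.

## 1 Introduction

A model of congested traffic should tell how heavy the traffic is at each place, and which way each traveller goes. According to Wardrop [17], travellers only use paths which are cheapest for the congestion that they produce together. Beckmann, McGuire and Winsten [4] showed that on a network such equilibria minimize a convex functional. For strictly increasing costs this settles the first question, but not the second. Two routes which meet twice can exchange their middle parts at no cost, and the resulting indeterminacy of route flows is a known difficulty in applications [3].

Carlier, Jimenez and Santambrogio [10] introduced a continuous model, in which an equilibrium is a probability $Q$ on the paths of a plane domain. Benmansour, Carlier, Peyré and Santambrogio [5] studied it for a prescribed origin–destination plan $\gamma$, and computed the equilibrium metric by the Fast Marching Method. Both papers obtain uniqueness of the traffic intensity and point out that this does not give uniqueness of $Q$. When only the marginals of $\gamma$ are prescribed, the problem reduces to a minimal flow problem and an elliptic equation [6, 7], for which a regularity theory exists. This reduction is not available for a prescribed plan. We know of no earlier uniqueness theorem for the routes in this model; see [9] for a different model, with interacting paths.

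In the present paper we prove that the routes are unique, for costs $g_0+g_1i^\alpha$ and under assumptions (H1)–(H3) of section 2. These cover three usual kinds of demand: plans with a density and $L^{1+\alpha}$ marginals and, for $\alpha<1$, commuting towards finitely many centres as well as the finite plans computed in [5]. The only ambiguity is the direction of travel between two centres that exchange traffic both ways. When $\gamma$ has a density, the equilibrium is induced by a map from pairs of points to paths, in analogy with Brenier's theorem [8]. This is an effect of congestion: without it, the statement is false even for the Euclidean metric in a polygonal domain with obstacles.

The difficulty is that the equilibrium metric is a priori only an $L^p$ function, so that there is no geodesic equation. We first show that a power of the intensity has slightly more than half a derivative in $L^2$. This is enough to see the metric along every rectifiable curve. We deduce that almost every traveller crosses a given geodesic at most once, a substitute for the classical crossing lemma for smooth metrics (see [2]). A typical route is then enclosed between routes of neighbouring travellers, and these trap every other geodesic with the same endpoints.

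Several tools come from elsewhere. The first estimate of section 3 combines regularity via duality [15] with Savaré's inward translations [16], and exceptional curves are handled as by Fuglede [11]. Fine properties of fractional Sobolev functions are classical [1]; we prove the version we need. Section 5 uses a monotonicity formula of the kind known for $p$-harmonic maps [13], and section 6.3 adapts the usual proof of Moore's triod theorem [14].

The model and the results are stated in section 2. Section 3 contains first properties of the equilibrium metric. Regularity away from the centres is proved in section 4, and the centres are studied in section 5. Uniqueness is proved in section 6. Section 7 gives two examples on the role of the assumptions.

## 2 The model

### 2.1 Notations and definitions

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with Lipschitz boundary, so that obstacles are allowed. Let $\gamma$ be a probability on $\Omega\times\Omega$ giving no mass to the diagonal, with marginals $\mu_0,\mu_1$. Fix $\alpha>0$ and set $q=1+\alpha$, $p=1+1/\alpha$. We always assume:

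- **(H1)** $g(x,i)=g_0(x)+g_1(x)i^\alpha$, where $g_0,g_1$ are Lipschitz on $\overline\Omega$, $g_1>0$, and either $g_0>0$ on $\overline\Omega$ or $g_0\equiv0$.
- **(H2)** $\mu_0+\mu_1=f\mathcal L^2+\sum_{z\in F}m_z\delta_z$, where $f\in L^q(\Omega)$, $m_z>0$, and $F\subset\Omega$ is a finite set, empty if $\alpha\ge1$.

The points of $F$ are the *centres*, and $U:=\Omega\setminus F$. (For $\alpha\ge1$ an atom would make the total cost infinite.) Uniqueness requires one more assumption:

- **(H3)** $\gamma\ll\mu_0\otimes\mu_1$.

Let $\mathcal C$ be the set of constant speed Lipschitz paths $[0,1]\to\overline\Omega$, with the uniform topology. Paths that we construct are tacitly reparametrized. In computations a path $\sigma$ is parametrized by arclength on $[0,l(\sigma)]$, and its image is also denoted $\sigma$. For Borel $\varphi\ge0$ let $L_\varphi(\sigma)=\int_\sigma\varphi\,ds$. For continuous $\varphi\ge0$, let $c_\varphi(x,y)$ be the infimum of $L_\varphi$ over the paths from $x$ to $y$.

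The *traffic intensity* of a measure $Q$ on $\mathcal C$ is defined by $\int\varphi\,di_Q=\int L_\varphi\,dQ$. It satisfies
$$Q\big(\{\sigma: l(\sigma)\ge\rho,\ \sigma\cap\overline B(z,\rho)\neq\emptyset\}\big)\le \rho^{-1}\,i_Q\big(\overline B(z,2\rho)\big).\tag{2.1}$$
We denote by $\mathcal Q^q(\gamma)$ the set of probabilities on $\mathcal C$ whose endpoints have law $\gamma$ and whose intensity is in $L^q(\Omega)$. The mean of $\varphi$ on a set $A$ is $\langle\varphi\rangle_A$, and $B_r=B(0,r)$. The letters $C,\kappa$ denote positive constants. For standard facts on Sobolev functions and Hausdorff measures we refer to [12].

Gluing large inward vectors by a partition of unity, we obtain a smooth compactly supported field $X$, vanishing near $F$, such that $B(x+hX(x),h)\subset\Omega$ for all $x\in\overline\Omega$ and all small $h>0$. Set
$$\varphi_h(x)=\langle\varphi\rangle_{B(x+hX(x),h)}.$$
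This function is continuous on $\overline\Omega$, and $\varphi_h\to\varphi$ in $L^s$ if $\varphi\in L^s(\Omega)$, $1\le s<\infty$.

### 2.2 Equilibria

Let $H(x,i)=g_0(x)i+g_1(x)i^q/q$. An *equilibrium* is a solution of
$$(\mathcal P)\qquad \min\Big\{\int_\Omega H(x,i_Q(x))\,dx:\ Q\in\mathcal Q^q(\gamma)\Big\}.$$
For $\alpha<1$ and convex $\Omega$, these are exactly the Wardrop equilibria [5, Theorem 3.5]. Proposition 3.3 below verifies Wardrop's condition in our setting.

We shall use the following competitor. Let $\tau_{x,y}$ be a Borel family of paths from $x$ to $y$, of bounded length. Draw $(x,y)$ with law $\gamma$ and $a$ uniformly in $B_1$, and put $T=\mathrm{id}+h(X+a)$. Follow $[x,Tx]$, then $T\circ\tau_{x,y}$, then $[Ty,y]$.

The middle parts contribute at most
$$(1+Ch)\int L_{\varphi_h}(\tau_{x,y})\,d\gamma\tag{2.2}$$
to the mean of $L_\varphi$, so their intensity is bounded. The segments issued from $U$ contribute at most $Ch\|\varphi\|_p\|f\|_q$. Those issued from $z\in F$ have intensity at most $C|x-z|^{-1}\mathbf 1_{B(z,h)}$, and in that case $q<2$. Hence the intensity of the segments tends to $0$ in $L^q$ as $h\to0$.

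In particular $\mathcal Q^q(\gamma)\ne\emptyset$, and equilibria exist by the argument of [10, Theorem 2.9]: a minimizing sequence is tight, and the intensity of a limit is at most the weak limit of the intensities.

By strict convexity all equilibria have the same intensity $i$. We write
$$v=i^{q/2},\qquad \xi=g(\cdot,i),\qquad K=\xi i-H(\cdot,i)=g_1i^q/p .$$
Pointwise, $v$ is the limit of its means on small discs where a finite limit exists, and $0$ elsewhere. This also fixes $i$ and $\xi$. Minimality gives
$$\int\xi\,i\le\int\xi\,i_{Q'}\qquad\text{for all }Q'\in\mathcal Q^q(\gamma).\tag{2.3}$$

The equilibrium distance is
$$c(x,y)=\sup\{u(y)-u(x):\ u\in C^0(\overline\Omega)\cap W^{1,1}(\Omega),\ |\nabla u|\le\xi\text{ a.e.}\}.$$
In the setting of [5] this is the distance $\overline c_\xi$ used there [5, Lemma 5.3].

**Definition 2.1.** *A geodesic is an injective path $\tau\in\mathcal C$ such that $c(a,a'')=c(a,a')+c(a',a'')$ whenever $a,a',a''$ lie on $\tau$ in this order.*

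A geodesic need not be used by any traveller.

### 2.3 Main results

**Theorem 2.2.** *Assume (H1), (H2) and (H3).*

*(i) For $\gamma$-a.e. $(x,y)\notin F\times F$ there is exactly one geodesic from $x$ to $y$, and it does not touch $\partial\Omega$. Every equilibrium sends these travellers along these geodesics.*

*(ii) All equilibria coincide as measures on unoriented paths. If no two centres exchange traffic in both directions, in particular if $F=\emptyset$, the equilibrium is unique.*

If $g_0>0$, the geodesic in (i) is the set $\{z:c(x,z)+c(z,y)=c(x,y)\}$, so it is recovered from $\xi$ by solving two eikonal equations. Indeed, $c$ is then a uniform limit of length metrics (Proposition 3.3) and $c(a,b)\ge\kappa|a-b|$. Thus every point of this set lies on a geodesic from $x$ to $y$.

The proof rests on the following properties, which do not need (H3).

**Theorem 2.3.** *Assume (H1) and (H2), and let $Q$ be an equilibrium.*

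*(i) $i^{q/2}\in H^s_{\rm loc}(U)$ for some $s>1/2$.*

*(ii) For $\mathcal H^1$-a.e. $z\in U$, one has $c(a,b)=\xi(z)|a-b|+o(\rho)$ uniformly for $a,b\in B(z,\rho)$.*

*(iii) $Q$-a.e. path meets $F$ at most at its endpoints. For $z\in F$, $r\,i(z+rx)\to m_z/(2\pi|x|)$ in $L^q(B_1)$ as $r\to0$.*

*(iv) For $Q\otimes Q$-a.e. pair of paths, a common point outside $F$ is their only common point, and they cross transversally there.*

From now on $Q$ denotes an equilibrium.

## 3 The equilibrium metric

### 3.1 Deformations of the traffic

**Lemma 3.1.** *Let $Y$ be a smooth field vanishing on $F$, with $\|Y\|_{C^1}\le1/2$ and $x+tY(x)\in\overline\Omega$ for $x\in\overline\Omega$, $t\in[0,1]$. Let $T=\mathrm{id}+Y$. Then*
$$\int(\xi\circ T)\,i+\kappa\|v\circ T-v\|_2^2\le\int H(Tx,i(x))\,dx+\int K\circ T,\tag{3.1}$$
$$\int\xi\,i\le\int L_\xi(T\sigma)\,dQ+\int_0^1\!\!\int\xi(x+tY(x))\,|Y(x)|f(x)\,dx\,dt,\tag{3.2}$$
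$$\|v\circ T-v\|_2^2\le C\|Y\|_{C^1}.\tag{3.3}$$

*Proof.* Inequality (3.1) follows from
$$a^q/q+b^q/p-ab^{q-1}\ge\kappa\,(a^{q/2}-b^{q/2})^2,$$
with $a=i(x)$ and $b=i(Tx)$. For (3.2), replace each path $\sigma$ from $x$ to $y$ by the concatenation of $[x,Tx]$, $T\sigma$ and $[Ty,y]$. The new intensity is in $L^q$, and (2.3) applies.

Let $h=\|Y\|_{C^1}$. The right side of (3.1) is at most $\int\xi i+Ch$, because $K\ge0$. The right side of (3.2) is at most $\int(\xi\circ T)i+Ch$. This gives (3.3). □

**Lemma 3.2.** *For every $s<4$ and every neighbourhood $V$ of $F$, $v\in L^s(\Omega\setminus V)$. In particular $i\in L^2(\Omega\setminus V)$, and $\xi\in L^{p_1}(\Omega)$ for some $p_1>2$ with $p\le p_1<2p$.*

*Proof.* Apply (3.3) to $Y=h\eta\,(X+a)$, where $\eta$ is a cutoff equal to $0$ on $F$ and to $1$ outside $V$. Averaging over $a\in B_1$ gives $\|v_h-v\|^2_{L^2(\Omega\setminus V)}\le Ch$.

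Suppose that $v$ is in $L^s$ outside every neighbourhood of $F$. Then $v_h\le C_1h^{-2/s}$ on $\Omega\setminus V$. For $t=2C_1h^{-2/s}$ we get
$$|\{v>t\}\setminus V|\le Cht^{-2}\le Ct^{-2-s/2}.$$
So every exponent below $2+s/2$ is reached. Iterating from $s=2$ gives every exponent below $4$. Finally, take $p_1=p$ if $\alpha<1$. If $\alpha\ge1$, then $F=\emptyset$ and any $p_1\in(2,2p)$ works. □

### 3.2 On geodesic distances

**Proposition 3.3.** *(i) $c_{\xi_h}\to c$ uniformly. Moreover $c(x,\cdot)\in W^{1,p_1}(\Omega)$, with $|\nabla c(x,\cdot)|\le\xi$.*

*(ii) There is a Borel function $w\geq 0$ in $L^{p_1}$ such that $c(x,y)\le L_\xi(\tau)$ for every path $\tau$ from $x$ to $y$ with $L_w(\tau)<\infty$.*

*(iii) $Q$-a.e. path is a geodesic, and the cost $L_\xi$ of each of its subarcs is the distance between the ends of that subarc.*

*Proof.* (i) We have $|\nabla c_{\xi_h}(x,\cdot)|\le\xi_h$. By Morrey's inequality the family $c_{\xi_h}$ is relatively compact for uniform convergence. Any limit $c'$ satisfies $|\nabla c'(x,\cdot)|\le\xi$, hence $c'\le c$. Conversely, if $|\nabla u|\le\xi$ then $|\nabla u_h|\le(1+Ch)\xi_h$. Thus $u_h(y)-u_h(x)\le(1+Ch)c_{\xi_h}(x,y)$, and $c\le c'$.

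(ii) Take $h_n\to0$ so fast that $w=\sum_n|\xi_{h_n}-\xi|\in L^{p_1}$. If $L_w(\tau)<\infty$, then $L_{\xi_{h_n}}(\tau)\to L_\xi(\tau)$, and we apply (i).

(iii) Using a finite net of pairs, choose paths $\tau_{x,y}$ of bounded length with $L_{\xi_h}(\tau_{x,y})\le c_{\xi_h}(x,y)+h$. Insert the competitor of section 2.2 in (2.3). By (2.2), letting $h\to0$ gives $\int L_\xi\,dQ\le\int c\,d\gamma$.

Since $\int wi<\infty$, (ii) applies to almost every path and to all its subarcs. So equality holds in (ii) for the whole path, and by the triangle inequality for the subarcs. Almost every path has zero length in $\{i=0\}$. Its subarcs therefore have positive cost, and it is injective. □

We also need a local upper bound. Let $B(z,2r)\subset\Omega$, $a,b\in\overline B(z,r)$ and $0<\delta<1$. Join $a$ to $b$ by two segments through a uniform point of $B(\frac{a+b}2,\delta r)$. The resulting intensity is at most $C\delta^{-2}(|\cdot-a|^{-1}+|\cdot-b|^{-1})\mathbf 1_{B(z,2r)}$. As $p_1>2$, (ii) and Hölder's inequality give
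$$c(a,b)\le\xi(z)(|a-b|+2\delta r)+C\delta^{-2}r\,\big\langle|\xi-\xi(z)|^{p_1}\big\rangle_{B(z,2r)}^{1/p_1}.\tag{3.4}$$
Suppose that $r<1$, that $\xi(z)\le G$, and that the last factor is at most $G(2r)^{3\theta}$, with $0<\theta\le1$. The choice $\delta=r^\theta$ then yields
$$c(a,b)\le\xi(z)|a-b|+CGr^{1+\theta}.\tag{3.5}$$

**Lemma 3.4.** *$\xi>0$ a.e. on $\{f>0\}$.*

*Proof.* Only the case $g_0\equiv0$ needs a proof. Let $f_k$ be the density in $U$ of the endpoints of the paths longer than $1/k$, so that $f_k\uparrow f$. If the lemma fails, there are $k$ and a density point $z\in U$ of $\{i=0\}$ which is a Lebesgue point of $f^q$ and $f_k$, with $f_k(z)>0$. Take $z=0$ and put $\phi(r)=\int_{B_r}i^q$. By (2.1), $\int_{B_{2r}}i\ge\kappa r^3$ for small $r$. Hence $\phi(r)\ge\kappa r^{q+2}$.

Let $J(a)=\int_{B_{2r}}\xi(b)|a-b|^{-1}db$. Broken lines through a uniform point of $B_{2r}$ show that $c(a,b)\le C(J(a)+J(b))$ on $B_{2r}$. Let $s,t$ be the first and last times at which $\sigma$ is in $\overline B_r$. For $0<\rho<r$, its cost in $B_r$ is at most
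$$c\big(\sigma(\max(s-\rho,0)),\ \sigma(\min(t+\rho,l(\sigma)))\big).$$
Averaging in $\rho$ and integrating in $\sigma$, we get
$$\int_{B_r}\xi i\le C\int_{B_{2r}}J\,(i/r+f).$$
In $B_{2r}$, $\xi$ vanishes outside a set of area $o(r^2)$. Young's convolution inequality, with the kernel in $L^{s'}$ for some $1<s'<\min(2,p)$, and Hölder's inequality give $\|J\|_{L^p(B_{2r})}\le o(r)\|\xi\|_{L^p(B_{2r})}$. Therefore $\phi(r)\le o(1)(\phi(2r)+r^{q+2})$. By iteration $\phi(r)=o(r^{q+2})$, a contradiction. □

## 4 Regularity away from the centres

### 4.1 More than half a derivative

Estimate (3.3) still allows jumps along curves. To improve it, we join the displaced paths to their endpoints obliquely.

**Proposition 4.1.** *There is $\varepsilon>0$ such that, for every compact $S\subset U$ and small $h$,*
$$\mathbb E\int_S|v(x+u)-v(x)|^2dx\le C_Sh^{1+\varepsilon},$$
*where $\mathbb E$ is the mean over $u\in B_h$. Hence Theorem 2.3 (i) holds with any $s<(1+\varepsilon)/2$.*

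*Proof.* Let $\eta\in C_c^\infty(U)$, with $0\le\eta\le1$ and $\eta=1$ on $S$, and let $T_u=\mathrm{id}+\eta u$. Interpolate between (3.3) and Lemma 3.2, and recall that $i=v^{2/q}$ and $\xi=g_0+g_1v^{2/p}$. We find $\theta\in(0,1/4)$, independent of $\eta$, such that
$$\|\xi\circ T_u-\xi\|_{p_1}+\|i\circ T_u-i\|_q\le C|u|^{4\theta}.\tag{4.1}$$
Using this with a larger cutoff and summing over dyadic radii, we see that, for small $r_0$,
$$G(x):=\xi(x)+\sup_{r\le r_0}r^{-3\theta}\big\langle|\xi-\xi(x)|^{p_1}\big\rangle^{1/p_1}_{B(x,r)}$$
is in $L^{p_1}(\operatorname{supp}\eta)$. Put $G=0$ elsewhere.

*Upper bound for the displaced cost.* We have
$$|DT_u\dot\sigma|=1+(u\cdot\dot\sigma)(\nabla\eta\cdot\dot\sigma)+O(h^2),\qquad\det DT_u=1+u\cdot\nabla\eta,$$
$$\int H(T_ux,i(x))\,dx=\int H(x,i)\,dx+\int_0^1\!\!\int\nabla_xH(T_{tu}x,i(x))\cdot u\,\eta(x)\,dx\,dt.$$
Change variables $x'=T_{tu}x$ in the last integral, and use (4.1). It follows that each of the three differences
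$$\int L_\xi(T_u\sigma)dQ-\int(\xi\circ T_u)i,\qquad\int (K\circ T_u-K),\qquad\int \big(H(T_ux,i(x))-H(x,i(x))\big)dx$$
is a linear function of $u$ plus $O(h^{1+\theta})$. Linear functions have zero mean, so (3.1) gives
$$\mathbb E\int L_\xi(T_u\sigma)\,dQ+\kappa\,\mathbb E\|v\circ T_u-v\|_2^2\le\int\xi i+Ch^{1+\theta}.\tag{4.2}$$

*Lower bound.* Put $\varepsilon=\theta/7$, $N=h^{-\varepsilon}$ and $\ell=Nh$. Then $N^4\ell^{1+\theta}\le h/N$ and $N\ell\to0$. We claim that for $Q$-a.e. $\sigma$, with endpoints $x,y$,
$$c(x,y)\le\mathbb E\,L_\xi(T_u\sigma)+C(G(x)+G(y))\,h/N.\tag{4.3}$$

Suppose first that $\eta(x)>1/N$. For $t\le\min(2\ell,l(\sigma))$, the point $T_u\sigma(t)$ is uniform in a disc of radius at least $\ell/(2N^2)$ contained in $B(x,3\ell)$. Hence
$$\mathbb E\,L_\xi(T_u\sigma|_{[0,t]})\ge(1-Ch)\,t\,\xi(x)-CG(x)N^4\ell^{1+\theta}\ge t\,\xi(x)-CG(x)h/N.$$
If $l(\sigma)\le2\ell$, this and (3.5) prove (4.3). Otherwise, (3.5) gives
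$$\mathbb E\,c(x,T_u\sigma(\ell))\le\xi(x)\sqrt{\ell^2+h^2}+CG(x)\ell^{1+\theta}\le\ell\,\xi(x)+CG(x)h/N.$$
Thus, with $t_x=\ell$,
$$\mathbb E\,c(x,T_u\sigma(t_x))\le\mathbb E\,L_\xi(T_u\sigma|_{[0,t_x]})+CG(x)h/N.\tag{4.4}$$
If $\eta(x)\le1/N$, then $|T_ux-x|\le h/N$, and (4.4) holds with $t_x=0$ by (3.5).

Argue in the same way at $y$. Unless (4.3) is already proved, the two end pieces of $\sigma$ do not overlap. Proposition 3.3 (ii) applies to the remaining part of $T_u\sigma$ for a.e. $(u,\sigma)$, and the triangle inequality gives (4.3).

Finally integrate (4.3). Since $\int Gf<\infty$ and $\int c\,d\gamma=\int\xi i$, comparison with (4.2) proves the proposition. □

### 4.2 Regular points

Call $z\in U$ *regular* if $\langle|v-v(z)|^4\rangle_{B(z,\rho)}\to0$ and
$$c(a,b)=\xi(z)|a-b|+o(\rho)\quad\text{uniformly for }a,b\in B(z,\rho).\tag{4.5}$$

Fix a compact $S\subset U$ and a compact neighbourhood $S'\subset U$ of $S$. For each dyadic square $D$ whose triple $3D$ lies in $S'$, let $x_D$ be its centre, $r_D$ its side, and $o_D^2=\langle|v-\langle v\rangle_{3D}|^2\rangle_{3D}$. Proposition 4.1 gives $\sum_{r_D=r}r^2o_D^2\le Cr^{1+\varepsilon}$. So, with $\beta=\varepsilon/4$, the measure
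$$\nu=\sum_Dr_D^{1-2\beta}o_D^2\,\delta_{x_D}$$
is finite. Put $M(z)=1+\sup_{\rho>0}(\nu(B(z,\rho))/\rho)^{1/2}$.

By Vitali's covering lemma, for $t\ge2$ the set $\{M>t\}$ is covered by open discs of total radius at most $Ct^{-2}$. The same estimate applied to the tails of the series shows that $\nu(B(z,\rho))=o(\rho)$ for $\mathcal H^1$-a.e. $z$.

**Proposition 4.2.** *If $z\in S$ and $M(z)<\infty$, then*
$$v(z)\le CM(z),\qquad\big\langle|v-v(z)|^4\big\rangle^{1/4}_{B(z,\rho)}\le CM(z)\rho^\beta\quad(\rho\le r_0),\tag{4.6}$$
*with $C,r_0$ independent of $z$. If also $\nu(B(z,\rho))=o(\rho)$, then $z$ is regular. Hence $\mathcal H^1$-a.e. point of $U$ is regular, and Theorem 2.3 (ii) holds.*

*Proof.* For dyadic $r$, let $v^{(r)}$ be equal to $\langle v\rangle_D$ on each square $D$ of side $r$. On such a square $|v^{(r/2)}-v^{(r)}|\le Co_D$. For dyadic $r\le\rho$, summing over the squares that meet $B(z,\rho)$,
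$$\int_{B(z,\rho)}|v^{(r/2)}-v^{(r)}|^4\le C\Big(\sum r\,o_D^2\Big)^2\le Cr^{4\beta}\nu(B(z,2\rho))^2\le Cr^{4\beta}\rho^2M(z)^4.$$
Moreover $v^{(\rho)}$ oscillates by at most $CM(z)\rho^\beta$ on $B(z,\rho)$. Summing in $r$, the $L^4$ mean oscillation of $v$ on $B(z,\rho)$ is at most $CM(z)\rho^\beta$. Telescoping the means gives (4.6).

Since $p_1<2p$, the upper bound in (4.5) follows from (3.4) and (4.6).

For the lower bound, call $D$ bad if $o_D>r_D^\beta$. The bad squares of side at most $\rho$ which meet $B(z,3\rho)$ have total side at most $\nu(B(z,4\rho))=o(\rho)$. Let $z'\in B(z,3\rho)$ lie in none of them. Telescoping along the squares that contain $z'$, we get
$$\big\langle|v-v(z)|^2\big\rangle_{3D}\le CM(z)^2\rho^{2\beta}\qquad\text{whenever }z'\in D,\ r_D\le\rho.$$
Therefore $\xi_h(z')\ge\xi(z)-o(1)$ as $\rho\to0$, uniformly in such $z'$ and in $h\le\kappa\rho$.

A path from $a$ to $b$ crosses every circle of centre $a$ and radius less than $|a-b|$. The circles which meet one of these bad squares form a set of radii of measure $o(\rho)$. Hence $c_{\xi_h}(a,b)\ge\xi(z)|a-b|-o(\rho)$, and we let $h\to0$. □

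**Proposition 4.3.** *(i) If $Z\subset U$ and $\mathcal H^1(Z)=0$, then $Q$-a.e. path avoids $Z$.*

*(ii) $Q$-a.e. path $\sigma$ is $C^1$ near every time $s$ such that $\sigma(s)\in U$ and $\xi(\sigma(s))>0$.*

*Proof.* Fix $l_0>0$ and a compact $S_0$ in the interior of $S$. Cover $Z\cup\{M>t\}$ by open discs of total radius $Ct^{-2}$. The diameters $d_V$ of the components $V$ of their union have sum at most $Ct^{-2}$. A point $z_V\in\partial V$ is not covered, so $M(z_V)\le t$. If $t$ is large and $V$ meets $S_0$, then $z_V\in S$, and (4.6) gives $\langle i\rangle_{B(z_V,2d_V)}\le Ct^{2/q}$.

By (2.1), the paths longer than $l_0$ which meet $S_0\cap(Z\cup\{M>t\})$ have mass at most
$$Ct^{2/q}\sum_Vd_V\le Ct^{2/q-2}.$$
This tends to $0$, because $q>1$. Since $l_0$ and $S_0$ are arbitrary, we obtain (i). We also obtain that $M$ is bounded on $\sigma\cap S_0$ for a.e. $\sigma$.

For such a path, (4.6) shows that $\xi$ is Hölder continuous on $\sigma\cap S_0$, and that (3.5) holds there with uniform constants. So for some $\beta'>0$, every short subarc $\sigma|_{[s,s+\rho]}$ in $S_0$ satisfies
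$$\xi(\sigma(s))\rho-C\rho^{1+\beta'}\le c(\sigma(s),\sigma(s+\rho))\le\xi(\sigma(s))\,|\sigma(s+\rho)-\sigma(s)|+C\rho^{1+\beta'}.$$
Where $\xi\circ\sigma$ is bounded away from zero, the variance $1-|\langle\dot\sigma\rangle_{[s,s+\rho]}|^2$ of $\dot\sigma$ is thus $O(\rho^{\beta'})$. Campanato's criterion gives (ii). □

## 5 The traffic near a centre

In this section $\alpha<1$. The following statement contains Theorem 2.3 (iii).

**Proposition 5.1.** *Let $z\in F$. Then $Q$-a.e. path containing $z$ has $z$ as an endpoint, and $r\,i(z+rx)\to m_z/(2\pi|x|)$ in $L^q(B_1)$. The intensity $i'$ of the paths that do not contain $z$ satisfies $\int_{B(z,r)}i'=o(r)$.*

*Proof.* We may assume $z=0$ and $g_1(0)=1$. Put $E=g_1i^q$. Define a nonnegative symmetric matrix $A(x)$ of trace $1$ by
$$\int\varphi A\,i=\iint\varphi(\sigma)\,\dot\sigma\otimes\dot\sigma\,ds\,dQ.$$
Let $Y$ be smooth and supported near $0$, with $Y(0)=0$. Apply (3.1) and (3.2) to $\pm tY$, divide by $t$ and let $t\to0$. Since $\xi i=E+g_0i$ and $K=E/p$, we get
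$$\Big|\int E\,\big(A:DY-\tfrac1p\operatorname{div}Y\big)\Big|\le C\int|Y|(\xi f+i+i^q)+C\int|DY|\,i.\tag{5.1}$$

*Step 1: monotonicity.* Let $\Phi(r)=r^{q-2}\int_{B_r}E$ and $\omega=Ax^\perp\cdot x^\perp/|x|^2$. For $\rho<r$, mollification allows us to use in (5.1) the field
$$Y(x)=x\,\big(\max(|x|,\rho)^{q-2}-r^{q-2}\big)_+ .$$
Here $|Y|\le r^\alpha$. The last term of (5.1) is estimated on dyadic annuli by Hölder's inequality, which gives $s^{q-2}\int_{B_s}i\le Cs^\alpha\Phi(s)^{1/q}$. After division by $2-q$ we obtain
$$\Big|\frac{\Phi(\rho)-\Phi(r)}q+\int_{B_r\setminus B_\rho}E\,\omega\,|x|^{q-2}\Big|\le Cr^\alpha\Big(1+\max_{[\rho,r]}\Phi^{1/q}\Big).$$
It follows successively that $\Phi$ is bounded, that $E\omega|x|^{q-2}$ is integrable near $0$, and that $\Phi(0^+)$ exists.

*Step 2: blow-up.* Set $E_r(x)=r^qE(rx)$, $i_r(x)=r\,i(rx)$, $\xi_r(x)=r^\alpha\xi(rx)$ and $c^r(x,y)=r^{\alpha-1}c(rx,ry)$. For $\varphi\in C_c^\infty(\mathbb R^2\setminus\{0\})$, use $Y=\varphi(x/r)x^\perp$ in (5.1) and multiply by $r^{q-2}$. The right side is $O(r^\alpha)$, and $|A:DY|\le C\sqrt\omega$. By Step 1,
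$$\int E_r\,x^\perp\cdot\nabla\varphi\to0.$$
So every weak limit of the measures $E_r$ is rotation invariant. As $\int_{B_R}E_r=R^{2-q}\Phi(rR)$, we conclude that $E_r\rightharpoonup b^q|x|^{-q}$ for a constant $b\ge0$. The measures $i_r^q$, $\xi_ri_r$ and $\xi_r^p$ have the same limit.

Since $p>2$, the functions $c^r$ are locally equicontinuous. By lower semicontinuity, any limit has gradient at most $b^\alpha|x|^{-\alpha}$ in each variable. The metric $|x|^{-\alpha}|dx|$ is a flat cone of angle $2\pi(1-\alpha)<2\pi$. A ball centred at its tip has diameter $d$ times its radius, with $d<2$. Thus, with $R_0=b^\alpha/(1-\alpha)$, uniformly for $x,y\in\overline B_1$,
$$c^r(0,y)\le R_0+o(1),\qquad c^r(x,y)\le dR_0+o(1).$$

*Step 3: counting the paths.* Let $m=m_z$, and let $m'$ be the mass of the paths having $0$ as an interior point. The cost of a geodesic in $B_r$ is at most the distance between its first and last points in $\overline B_r$. The paths which meet $\overline B_r$ but not $0$ have mass $o(1)$. Hence
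$$2\pi bR_0=\lim_{r\to0}\int_{B_1}\xi_ri_r\le(m+dm')R_0.$$
A path ending at $0$ crosses every small circle around $0$, and a path through $0$ crosses it twice. With $i'_r(x)=r\,i'(rx)$, Fatou's lemma and Hölder's inequality give
$$\frac{m+2m'}{1-\alpha}\le\liminf\int_{B_1}\frac{i_r-i_r'}{|x|^\alpha}\le\limsup\int_{B_1}\frac{i_r}{|x|^\alpha}\le\frac{2\pi b}{1-\alpha}.$$
So $b>0$ and $m+2m'\le2\pi b\le m+dm'$. Therefore $m'=0$, $b=m/2\pi$, and all these inequalities are equalities. This gives $\int_{B_1}i'_r\to0$. Hölder's inequality being asymptotically an equality, uniform convexity gives $i_r\to b/|x|$ in $L^q(B_1)$. □

## 6 Uniqueness of equilibria

### 6.1 Crossings

**Lemma 6.1.** *Let $\tau$ be any geodesic. For $Q$-a.e. $\sigma$, a common point of $\sigma$ and $\tau$ in $U$ is their only common point. It is interior to both paths, and both are differentiable there, with non-parallel tangents.*

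*Proof.* Let $J_k$ be the set of times $t$ such that $\tau(t)$ is regular and $\langle i\rangle_{B(\tau(t),\delta)}\le k$ for all $\delta\le1/k$. Let $J_k^0$ be the subset where $i(\tau(t))=0$. For $J=J_k$ or $J_k^0$, put
$$N^J_\delta(\sigma)=\delta^{-2}\,\big|\{(t,s):t\in J,\ |\tau(t)-\sigma(s)|<\delta\}\big|.$$
By dominated convergence, $\int N_\delta^J\,dQ\to\pi\int_Ji(\tau(t))\,dt$. By Fatou's lemma, for a.e. $\sigma$ and all $k$,
$$\liminf_{\delta\to0}N_\delta^{J_k}(\sigma)<\infty,\qquad\liminf_{\delta\to0}N_\delta^{J_k^0}(\sigma)=0.\tag{6.1}$$

Call an interior time $t\in\bigcup_kJ_k$ good if $\dot\tau(t)$ exists and has norm $1$, and if $t$ is a density point of each of the sets $J_k,J_k^0$ that contains it. By Proposition 4.2, the points of $\tau\cap U$ reached at other times form an $\mathcal H^1$-null set. By Proposition 4.3, a.e. $\sigma$ avoids them. By (H2), a.e. $\sigma$ has no endpoint in $\tau\cap U$.

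Let now $z=\tau(t)=\sigma(s)\in U$, so that $t$ is good. If $i(z)=0$, then $\liminf N_\delta^{J_k^0}\ge1$ for some $k$, contrary to (6.1). Hence $\xi(z)>0$, and $\sigma$ is $C^1$ near $s$.

Suppose that $\dot\sigma(s)=\pm\dot\tau(t)$. For any $n$ and all small $\delta$ we have
$$|\tau(t+r)-\sigma(s\pm r+r')|<\delta\qquad\text{if }|r|\le n\delta,\ |r'|\le\delta/2.$$
Then $N_\delta^{J_k}\to\infty$ for some $k$, again contrary to (6.1). So the tangents are not parallel.

Suppose that there is a second common point $z'$. Orient both paths so that $z$ comes before $z'$, and put $a=\tau(t-\delta)$, $b=\sigma(s+\delta)$. Both paths are geodesics, so
$$c(a,b)\ge c(a,z')-c(b,z')=c(a,z)+c(z,b).$$
By (4.5) this gives $|\dot\tau(t)+\dot\sigma(s)|\ge2$, which we have excluded. □

**Lemma 6.2.** *$Q\otimes Q$-a.e. pair of paths has no common point on $\partial\Omega$.*

*Proof.* Cover $\partial\Omega$ by discs $B(z_j,\rho)$, with $z_j\in\partial\Omega$, whose doubles have bounded overlap. By (2.1), the pairs of paths longer than $\rho$ which meet on $\partial\Omega$ have mass at most
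$$\sum_j\Big(\rho^{-1}\int_{B(z_j,2\rho)}i\Big)^2\le C\int_{\{\operatorname{dist}(\cdot,\partial\Omega)<2\rho\}}i^2.$$
This tends to $0$ by Lemma 3.2. □

The pairs violating Theorem 2.3 (iv) form an analytic set, so these two lemmas and Fubini's theorem prove that statement. The proof of Theorem 2.3 is complete.

### 6.2 Uniqueness of geodesics

*Proof of Theorem 2.2 (i).* Reversing the paths if necessary, it is enough to consider destinations $y\in U$. Let $\sigma$ be a $Q$-typical path from $x$ to $y$. When $x\in F$, the statements below about the tangent at $x$ are omitted.

We identify $\mathbb R^2$ with $\mathbb C$ and write $\operatorname{Arg}$ for the principal argument. For $z\notin\tau$, let $\Theta_\tau(z)$ be the increment of a continuous argument of $\zeta-z$ as $\zeta$ runs along $\tau$.

*Step 1: common tangents.* Functions of $W^{1,p_1}$ are differentiable almost everywhere. By (H3) we may therefore assume that $u=c(x,\cdot)$ is differentiable at $y$. By Proposition 4.2 and Lemma 3.4, we may assume that $y$ is regular and $\xi(y)>0$. Then $|\nabla u(y)|\le\xi(y)$. If $b\to y$ along any geodesic from $x$ to $y$,
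$$\nabla u(y)\cdot(y-b)+o(|y-b|)=c(b,y)=\xi(y)|y-b|+o(|y-b|).$$
Hence $(b-y)/|b-y|$ converges to $\theta_1=-\nabla u(y)/\xi(y)$, which does not depend on the geodesic. In the same way, all these geodesics leave $x$ in one direction $\theta_0$.

*Step 2: neighbouring routes.* In this step paths are parametrized on $[0,1]$. Consider the countably many sets $\mathcal A$ of paths $\sigma'$ defined by three conditions:

- $\sigma'$ lies in a given element of a countable base of $\mathcal C$;
- $\sigma'(t)-\sigma'(0)\in\Sigma_0$ for $t\le1/k$;
- $\sigma'(1-t)-\sigma'(1)\in\Sigma_1$ for $t\le1/k$.

Here $k$ is an integer, and $\Sigma_0,\Sigma_1$ are closed sectors with vertex $0$ and rational angles. For $x\in F$, replace the second condition by $\sigma'(0)=x$.

By (H3), the law of the endpoints under $Q|_{\mathcal A}$ has a Lebesgue density $f_{\mathcal A}$ on $U\times U$, respectively on $\{x\}\times U$. For a.e. $\sigma$, and every $\mathcal A$ containing it, $(x,y)$ is a density point of $\{f_{\mathcal A}>0\}$. By Step 1, $\sigma$ belongs to such sets with $\Sigma_j\subset\{|\operatorname{Arg}(\cdot/\theta_j)|\le\pi/8\}$, a fixed $k$, and an arbitrarily small neighbourhood.

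A product of thin sectors with vertices $x,y$ has positive density at $(x,y)$. Hence, given signs $\epsilon_0,\epsilon_1=\pm1$ and any $Q$-null set, there are paths $\sigma_n$ outside this set with the following properties. They converge uniformly to $\sigma$, they satisfy the above sector conditions, and their endpoints $x_n,y_n$ satisfy
$$\operatorname{Arg}\frac{x_n-x}{\theta_0}\to\frac{3\pi}4\epsilon_0,\qquad\operatorname{Arg}\frac{y_n-y}{\theta_1}\to\frac{3\pi}4\epsilon_1.$$
If $x\in F$, we have $x_n=x$ instead.

*Step 3: angles.* Let $\tau$ be a geodesic from $x$ to $y$. Along $\tau$, take the continuous argument of $(\zeta-x)/\theta_0$ that tends to $0$ at $x$, and call $W_0(\tau)$ its value at $y$. Define $W_1(\tau)$ symmetrically, and let $W=W_0+W_1$.

A fixed initial piece of $\tau$ lies in $x+\Sigma_0$, and a fixed initial piece of $\sigma_n$ lies in $x_n+\Sigma_0$. For large $n$, neither of $\pm(x_n-x)/\theta_0$ is in the convex cone $\{|\operatorname{Arg}|\le\pi/8\}$. So on these pieces $(\zeta-x_n)/\theta_0$, respectively $(\zeta-x)/\theta_0$, avoids $(-\infty,0]$, and its principal argument is continuous. The remaining pieces stay away from $x$, and there we can pass to the limit uniformly. With the same reasoning at $y$, we get
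$$\begin{aligned}\Theta_\tau(x_n)&\to W_0(\tau)+\tfrac\pi4\epsilon_0,&\Theta_{\sigma_n}(x)&\to W_0(\sigma)-\tfrac{3\pi}4\epsilon_0,\\ \Theta_\tau(y_n)&\to-W_1(\tau)-\tfrac\pi4\epsilon_1,&\Theta_{\sigma_n}(y)&\to-W_1(\sigma)+\tfrac{3\pi}4\epsilon_1.\end{aligned}\tag{6.2}$$

*Step 4: the trap.* Assume for the moment:

(∗) $Q$-a.e. path with destination in $U$ avoids $\tau\cap\partial\Omega$.

Choose the $\sigma_n$ outside the null sets of (∗), Proposition 5.1 and Lemma 6.1. If $x\in F$, then $x$ is already a common point of $\sigma_n$ and $\tau$, so there is no other.

If $x\in U$, the two paths are disjoint or cross once, transversally. The degree $I_n$ at $0$ of the map $(t,s)\mapsto\tau(t)-\sigma_n(s)$ is accordingly $0$ or $\pm1$. Computing it on the boundary of the parameter rectangle, we find from (6.2)
$$2\pi I_n=\Theta_\tau(x_n)+\Theta_{\sigma_n}(y)-\Theta_\tau(y_n)-\Theta_{\sigma_n}(x)\to W(\tau)-W(\sigma)+\pi(\epsilon_0+\epsilon_1).$$
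Since $|I_n|\le1$, the choices $\epsilon_0=\epsilon_1=1$ and $\epsilon_0=\epsilon_1=-1$ force $W(\tau)=W(\sigma)$. For $\epsilon_0=-\epsilon_1$ it follows that $I_n=0$, hence $\sigma_n\cap\tau=\emptyset$, for large $n$.

In both cases, let $\sigma_n^\pm$ correspond to $\epsilon_1=\pm1$, $\epsilon_0=\mp1$. Let $\Gamma_n\subset\overline\Omega$ be the closed curve made of $\sigma_n^+$, the segment $[y_n^+,y_n^-]$, the reverse of $\sigma_n^-$, and the segment $[x_n^-,x_n^+]$. The segments pass behind the ends of $\tau$, the last one being reduced to $x$ if $x\in F$. So for large $n$, $\Gamma_n$ does not meet the connected set $\tau\setminus\{x\}$.

By (6.2), the two long sides together contribute $3\pi/2+o(1)$ to $\Theta_{\Gamma_n}(y)$. The two segments contribute $\pi/2+o(1)$ and $o(1)$. Therefore, for large $n$,
$$\Gamma_n\text{ has winding number }1\text{ around every point of }\tau\setminus\{x\}.\tag{6.3}$$
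On the other hand $\sigma_n^\pm\to\sigma$ uniformly. So the winding number of $\Gamma_n$ around a fixed point outside $\sigma$ is $0$ for large $n$. Hence $\tau\subset\sigma$. Both are simple arcs with the same ends, so $\tau=\sigma$.

*Step 5: removal of (∗).* By Lemma 6.2, (∗) holds for $\tau=\sigma$, for a.e. $\sigma$. Suppose that $z\in\sigma\cap\partial\Omega$. Then $z$ is in the closure of a component $V$ of $\mathbb R^2\setminus\overline\Omega$. By (6.3), the winding number of $\Gamma_n$ is $1$ near $z$, hence on all of $V$. But it is $0$ at a fixed point of $V$ for large $n$, a contradiction.

So a.e. path with destination in $U$ avoids $\partial\Omega$, and (∗) holds for every $\tau$. Step 4 now shows that $\sigma$ is the only geodesic from $x$ to $y$. All equilibria have the same distance $c$, so the last assertion of (i) follows from Proposition 3.3. □

### 6.3 The traffic between centres

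Travellers between two centres must split among a continuum of geodesics, since $i\in L^q$. We show that the splitting is determined.

*Proof of Theorem 2.2 (ii).* Let $Q_1,Q_2$ be equilibria, so that $Q=(Q_1+Q_2)/2$ is one too. Forget the orientation of the paths, and let $P^+-P^-$ be the Jordan decomposition of $Q_1-Q_2$. Then $P^\pm\le2Q$ and $i_{P^+}=i_{P^-}$. By (i), $P^\pm$ are carried by paths joining two centres.

Fix $z\in F$. Let $P_z^\pm$ be the restrictions of $P^\pm$ to the paths with an end at $z$, and let $i^\pm$ be their intensities. We claim that
$$\min(i^+,i^-)=0\quad\text{a.e.}\tag{6.4}$$

Suppose not. Disintegrate $P_z^\pm(d\sigma)\,\mathcal H^1|_\sigma(d\zeta)$ with respect to $\zeta$. Draw $\zeta$ with law proportional to $\min(i^+,i^-)$, and then $\sigma^\pm$ with the two conditional laws. The laws of $\sigma^\pm$ are absolutely continuous with respect to $P_z^\pm$. Almost surely, these are two simple arcs through $\zeta\notin F$ which meet $F$ only at their ends. They are distinct, because $P^+\perp P^-$.

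So some interior point of $\sigma^+$ is not on $\sigma^-$. Follow $\sigma^+$ from this point towards $\zeta$, until it first meets $\sigma^-$, at a point $o\notin F$. Three arcs of $\sigma^+\cup\sigma^-$ issue from $o$ and are otherwise disjoint. Hence there are a rational closed disc $B$ disjoint from $F$, and three disjoint rational closed arcs $\Lambda_1,\Lambda_2,\Lambda_3\subset\partial B$, such that
$$(\sigma^+\cup\sigma^-)\cap B\ \text{ contains a continuum meeting }\Lambda_1,\Lambda_2\text{ and }\Lambda_3.$$
This is a closed condition on the pair, and there are countably many choices of $B$ and $\Lambda_j$. So with positive probability two independent pairs satisfy it for the same choice. All four paths contain $z$, so by Theorem 2.3 (iv) the two continua are almost surely disjoint.

This is impossible. Choose points $a_j\in\Lambda_j$ of the first continuum. Two continua of a disc which join interlaced pairs of boundary points must meet. So the second continuum meets only one of the three arcs of $\partial B\setminus\{a_1,a_2,a_3\}$. Each of these arcs misses one of the $\Lambda_j$. This proves (6.4).

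From (6.4) and $i^+\le i_{P^+}=i_{P^-}$ we get $i^+\le i_{P^-}-i^-\le2i'$, with $i'$ as in Proposition 5.1. For small $r$ it follows that
$$r\,P_z^+(\mathcal C)\le\int_{B(z,r)}i^+=o(r).$$
Hence $P_z^+=0$ for every $z$, and $P^+=P^-=0$. If no two centres exchange traffic in both directions, the orientation of a path between centres is determined by its ends, so $Q_1=Q_2$. □

## 7 Two examples

**Example 7.1 (assumption (H3) cannot be dropped).** Let $\Omega$ be the unit disc, $g=1+i^\alpha$, and let $\mu_0$ be uniform. Send each $x$ to $-x/2$. Both marginals are bounded.

Averaging over rotations gives a rotation invariant equilibrium. By Proposition 4.3 almost every path avoids $0$, so $\Theta_\sigma(0)$ is an odd multiple of $\pi$. Reflect each path with $\Theta_\sigma(0)<0$ in the line through its endpoints. The new measure is rotation invariant and gives the same intensity to every disc centred at $0$. It therefore has the same intensity and is an equilibrium. Its mirror image is another equilibrium. The two are mutually singular, even as measures on unoriented paths.

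**Example 7.2 (congestion is needed).** Take $g_0\equiv1$ and $g_1\equiv0$. Remove from a rectangle two thin triangles standing on its lower side, with tips $z_1,z_2$ at the same height. Remove also a small square, centred at the midpoint of $[z_1,z_2]$ and symmetric about this segment.

If $x$ is near the outer foot of the first triangle and $y$ near the outer foot of the second, there are two shortest paths. Both go through $z_1$ and $z_2$, one on each side of the square. For a plan with a bounded density on such pairs, the travellers can be divided arbitrarily between the two. By Theorem 2.2, any constant $g_1>0$, however small, makes the equilibrium unique and leaves almost every traveller with a single geodesic.
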